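# Paired Bisection with a Random Pairing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimum of Paired Bisection on any graph without isolated vertices when the pairing is uniformly random. It is the optimum of a vertex ordering problem, up to an expected error $O(\sum_v\sqrt{d_v})$, where the $d_v$ are the degrees. This error bound cannot be improved in general. For a $d$-regular graph with $N$ vertices and $m$ edges, the optimum is $m/3+Q/N^2$ with expected error $O(m/\sqrt d)$, where $Q$ is the minimum 2-sum of the graph. If the minimum degree is much larger than the logarithm of the maximum degree, a polynomial-time algorithm achieves ratio $2+o(1)$ for almost all pairings. Assuming the Small-Set Expansion Hypothesis and $NP\not\subseteq BPP$, the constant 2 is optimal, even for minimum degree $N^{1-\gamma}$ with any fixed $\gamma\in(0,1)$.

## 1 Introduction

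In Paired Bisection the vertices of a graph are grouped in pairs, and one looks for a smallest cut separating the two members of every pair. Bazgan and Fernandez de la Vega [6] introduced the problem in their study of dense Min 2SAT. They showed that it is equivalent to Min Eq and has a polynomial-time approximation scheme (ptas) on everywhere-dense graphs. (See [14] for a faster scheme.) Through this equivalence, general instances can be approximated within $O(\sqrt{\log N})$ [1]. Every constant ratio is hard under the Unique Games Conjecture [15], and a recent preprint [17] claims the same under $P\ne NP$.

These results let an adversary choose both the graph and the pairing. We ask what happens when the graph is arbitrary but the pairing is typical. To our knowledge this has been studied only for the path, where it is the random binary paint shop problem [3, 4, 10, 11]. The optimum there has linear order, but its constant appears to be unknown. In the work on bisections of random graphs [8] and on semi-random partitioning [16], the randomness lies in the edges. Here no edge is random.

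We show that for large degrees there is almost nothing to gain from seeing the whole pairing. One can fix a suitable order of the vertices in advance and then send the earlier member of each pair to the left. On the path this is the "red-first" heuristic, which cuts a third of the edges and is not optimal [4]. On regular graphs of growing degree it is asymptotically optimal, provided the order minimizes the sum of the squared edge lengths. The same analysis applies to Min 2SAT, and comparing the two answers gives a $(2+o(1))$-approximation. Thus, for typical pairings and large degrees, Paired Bisection reduces to Min 2SAT, the direction opposite to that of [6].

The main tool is a comparison between the admissible bisections and the permutohedron. We control the error by the Gaussian width of a set of gradients. This idea comes from the work of Eldan [9] and Augeri [5] on mean-field approximations of free energies. We apply it to a random feasible set.

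## 2 Preliminaries

**Graphs.** Throughout, $G=(V,E)$ is a simple graph with an even number $N\ge4$ of vertices, $m$ edges and no isolated vertex. Its adjacency matrix is $A$. The vertex $v$ has neighborhood $\Gamma(v)$ and degree $d_v$. The minimum and maximum degrees are $d$ and $\Delta$. We put
$$s(G)=\sum_{v\in V}\sqrt{d_v},\qquad\text{so that}\qquad N\le s(G)\le\sqrt{2mN}.$$
The letter $C$ denotes absolute constants, not always the same.

**Pairings.** A *pairing* $\Pi$ is a partition of $V$ into sets of size two, which need not be edges. A *random* pairing is uniformly distributed. We encode a bisection by $x\in\{0,1\}^V$, with $x_v=1$ when $v$ is on the right. It is *admissible* if $x_u+x_v=1$ for every $\{u,v\}\in\Pi$.

**Two polynomials.** For $x\in[0,1]^V$ let
$$F(x)=\sum_{uv\in E}(x_u+x_v-2x_ux_v),\qquad F^\vee(x)=\sum_{uv\in E}(x_u+x_v-x_ux_v).$$
Their minima over the admissible bisections are denoted $opt(G,\Pi)$ and $sat(G,\Pi)$. The first is the optimum of Paired Bisection. The second is the optimum of a Min 2SAT instance: read each pair as a variable and its negation, read each edge as a clause, and minimize the number of satisfied clauses.

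**Orderings.** An *ordering* is a bijection $\pi:V\to\{1,\dots,N\}$. Given $\Pi$, let $x^\pi$ be the admissible bisection which puts the later member of each pair on the right. For a random pairing, the mean of $x^\pi$ is the vector $y^\pi$ given by
$$y^\pi_v=\frac{\pi(v)-1}{N-1}.$$
We define
$$\Phi(G)=\min_\pi F(y^\pi),\qquad \Phi^\vee(G)=\min_\pi F^\vee(y^\pi),\qquad Q(G)=\min_\pi\sum_{uv\in E}(\pi(u)-\pi(v))^2 .$$
The last quantity is the optimum of the *minimum 2-sum* problem [13].

The convex hull $P$ of the vectors $y^\pi$ is the *permutohedron*. Its vertices are the $y^\pi$, and each of its edges is parallel to a difference $e_u-e_v$ of two coordinate vectors [21].

**Subgaussian processes.** We use Talagrand's comparison inequality [20, Corollary 8.6.3]. Let $(X_w)_{w\in W}$, $W\subset\mathbb R^N$, be centered random variables such that
$$\Pr(|X_w-X_{w'}|\ge\lambda)\le2\exp\big(-\lambda^2/(K^2\|w-w'\|_2^2)\big)$$
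for all $w\neq w'$ and $\lambda>0$. Then $\mathbb E\sup_wX_w\le CK\,\mathbb E\sup_w\langle g,w\rangle$, where $g$ is a standard Gaussian vector.

**Balanced separators.** Our hardness result starts from the following promise problem.

GAP SEPARATOR($\eta$)

*Input:* A loopless multigraph $H$ on $r$ vertices, with its edges listed one by one, and an integer $\beta\ge1$.

*Yes:* Some set $T$ with $\big||T|/r-1/2\big|\le\eta$ has at most $\beta$ edges leaving it.

*No:* Every set $T$ with $\eta\le|T|/r\le1-\eta$ has at least $\beta/\eta^2$ edges leaving it.

The *Small-Set Expansion Hypothesis* (SSEH) says that for every $\zeta>0$ there is $\delta>0$ for which the following two kinds of regular graphs are NP-hard to distinguish: those in which some set of density $\delta$ has edge expansion at most $\zeta$, and those in which all such sets have expansion at least $1-\zeta$.

Raghavendra, Steurer and Tulsiani [18, Theorem 3.5 with $q=2$; see also Remark 3.4] deduce the following from SSEH. For every $a>0$ there is $c>0$ such that, for all small $\xi>0$, it is NP-hard to distinguish two cases for a weighted graph of total volume 1. In the first, some set of volume $1/2$ has boundary weight at most $\xi$. In the second, every set with volume in $[a,1-a]$ has boundary weight at least $c\sqrt\xi$.

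Hence SSEH makes GAP SEPARATOR($\eta$) NP-hard for every $\eta\in(0,1/10]$. Indeed, take $a=\eta/2$ and $\xi$ small, let the weighted graph have $n$ vertices, and put $\beta=\lceil\xi n^3\rceil$. Replace a vertex of volume $\mu$ by a path on $\lceil\mu n^2\rceil$ vertices whose edges have multiplicity $\lceil\beta/\eta^2\rceil$. Replace an edge of weight $w$ by $\lfloor wn^3\rfloor$ edges between the first vertices of the two paths. A set that splits a path has at least $\beta/\eta^2$ edges leaving it. For the other sets, density and boundary (divided by $n^3$) agree with the original volume and boundary up to $O(1/n)$.

## 3 The Results

The first theorem identifies the optimum.

**Theorem 1.** *For every graph $G$ without isolated vertices and a random pairing $\Pi$,*
$$\mathbb E\,|opt(G,\Pi)-\Phi(G)|\le C\,s(G),\qquad \mathbb E\,|sat(G,\Pi)-\Phi^\vee(G)|\le C\,s(G).$$
*If the ordering $\pi$ attains $\Phi(G)$, then also $\mathbb E\,[F(x^\pi)-opt(G,\Pi)]\le C\,s(G)$.*

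The additive error is small relative to the optimum under a mild condition on the degrees, even when the optimum is much smaller than $m$.

**Corollary 1.** *We have $s(G)\le C\,\Phi(G)\sqrt{\ln(2\Delta/d)/d}$. Hence $opt(G,\Pi)/\Phi(G)\to1$ in probability along any sequence of graphs with $d/\ln(2\Delta)\to\infty$.*

**Corollary 2.** *If $G$ is $d$-regular, then*
$$\mathbb E\,\Big|opt(G,\Pi)-\frac m3-\frac{Q(G)}{N^2}\Big|\le\frac{Cm}{\sqrt d}.$$

So on every regular graph of growing degree, a typical pairing forces at least a fraction $1/3-o(1)$ of the edges into the cut. The hypercube attains $1/3$, since its binary order gives $Q/N^2\le m/(3d)$. For a fixed number $k$ of large disjoint cliques of equal size, the fraction tends to $1/3+1/(6k^2)$.

The error term has the right order for every large degree.

**Theorem 2.** *There is $c>0$ with the following property. Let $d$ be large enough, and let $G$ consist of $k$ disjoint copies of $K_{d+1}$, where $k$ is even and large enough in terms of $d$. Then $\mathbb E\,opt(G,\Pi)\le\Phi(G)-c\,s(G)$.*

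The last two theorems concern approximation.

**Theorem 3.** *A deterministic polynomial-time algorithm finds an admissible bisection whose value $alg(G,\Pi)$ satisfies, for every $G$ without isolated vertices and a random pairing,*
$$\mathbb E\,\max\{0,\ alg(G,\Pi)-2\,opt(G,\Pi)\}\le C\,s(G).$$
*If $d/\ln(2\Delta)\to\infty$, its performance ratio is at most $2+o(1)$ with probability $1-o(1)$.*

**Theorem 4.** *Fix $\varepsilon,\gamma\in(0,1)$. Suppose that a polynomial-time algorithm achieves ratio $2-\varepsilon$, with probability at least $1/2$ over a random pairing, on every graph of minimum degree at least $N^{1-\gamma}$. Then for some $\eta\in(0,1/10]$, GAP SEPARATOR($\eta$) can be decided in randomized polynomial time with bounded error. In particular, SSEH then implies $NP\subseteq BPP$.*

**Remark.** At minimum degree $\delta N$, with $\delta>0$ fixed, there is a ptas for every pairing [6]. At minimum degree $N^{1-\gamma}$, Theorems 3 and 4 give a conditional threshold of 2 for typical pairings. For worst-case pairings this degree condition is of no help. Replacing each variable of a Min Eq instance by $\ell$ copies, and each equivalence by its $\ell^2$ copies, multiplies the optimum by $\ell^2$, and a polynomial $\ell$ achieves the required degree.

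We first prove a concentration inequality for random pairings (Lemma 1). It implies that every admissible bisection is close to the permutohedron (Lemma 2), where it can be rounded to an ordering (Lemma 3). This gives Theorem 1. Theorem 3 then follows by comparing Paired Bisection with Min 2SAT in both directions (Lemmas 4 and 5).

## 4 The Proofs

Since $F(x)=\mathbf 1^TAx-x^TAx$, we have $F(x)-F(y)=(\mathbf 1-x-y)^TA(x-y)$. Similarly, $F^\vee(x)-F^\vee(y)=(\mathbf 1-\frac{x+y}2)^TA(x-y)$. Therefore, for $x,y\in[0,1]^V$,
$$|F(x)-F(y)|\le\|A(x-y)\|_1,\qquad |F^\vee(x)-F^\vee(y)|\le\|A(x-y)\|_1. \tag{1}$$
We shall also use two other ways of writing $F$:
$$F(y)=\sum_{uv\in E}(y_u-y_v)^2+\sum_vd_v\,y_v(1-y_v), \tag{2}$$
$$F(y)=\sum_{uv\in E}\Big(\tfrac12-2\big(\tfrac12-y_u\big)\big(\tfrac12-y_v\big)\Big). \tag{3}$$

**Lemma 1.** *Let $a\in\mathbb R^V$ be nonnegative and nonzero, and let $c$ be a symmetric function with $|c(u,v)|\le a_u+a_v$. For a random pairing put $Z=\sum_{\{u,v\}\in\Pi}c(u,v)$. Then*
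$$\Pr(|Z-\mathbb EZ|\ge\lambda)\le2\exp\Big(-\frac{\lambda^2}{32\|a\|_2^2}\Big),\qquad \mathbb E|Z-\mathbb EZ|\le4\|a\|_2 .$$

*Proof.* Number the vertices so that $a_1\ge\dots\ge a_N$. Reveal the partners of $1,2,\dots,N$ in turn, and consider the martingale of conditional expectations of $Z$. If the partner of $i$ is known before step $i$, the increment is zero.

Otherwise the set $U$ of vertices with unknown partners lies in $\{i,\dots,N\}$, and the rest of $\Pi$ is a uniform pairing of $U$. Let $j,j'\in U\setminus\{i\}$ be distinct. Exchanging $j$ and $j'$ is a bijection between the pairings of $U$ that contain $\{i,j\}$ and those that contain $\{i,j'\}$. It replaces two pairs by two others, and $|c|\le2a_i$ on all four. So $Z$ changes by at most $8a_i$.

Thus, given the past, the $i$-th increment lies in an interval of length $8a_i$. The Azuma–Hoeffding inequality gives the tail bound. The variance of $Z$ is at most $\sum_i(8a_i)^2/4=16\|a\|_2^2$, which gives the second bound. ∎

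**Lemma 2.** *For a random pairing $\Pi$ the following hold.*

1. *For every fixed ordering $\pi$, $\ \mathbb E\|A(x^\pi-y^\pi)\|_1\le4s(G)$.*
2. *The quantity $D(\Pi)=\max_{x\text{ admissible}}\ \min_{y\in P}\|A(x-y)\|_1$ satisfies $\mathbb E D(\Pi)\le C\,s(G)$.*

*Proof.* The coordinate $(Ax^\pi)_v$ counts the pairs whose later member lies in $\Gamma(v)$, and its mean is $(Ay^\pi)_v$. Apply Lemma 1 with $a$ the indicator of $\Gamma(v)$, and sum over $v$. This proves the first claim.

For the second, define for $w\in\mathbb R^V$
$$h_\Pi(w)=\max_{x\text{ admissible}}\langle w,x\rangle=\sum_{\{u,v\}\in\Pi}\max(w_u,w_v).$$
Two given vertices are paired with probability $1/(N-1)$. If $\pi$ sorts the coordinates of $w$ in increasing order, it follows that
$$\mathbb E\,h_\Pi(w)=\frac1{N-1}\sum_{\{u,v\}\subset V}\max(w_u,w_v)=\langle w,y^\pi\rangle=\max_{y\in P}\langle w,y\rangle .$$
Put $X_w=h_\Pi(w)-\mathbb Eh_\Pi(w)$ and $W=\{Az:z\in[-1,1]^V\}$. For every admissible $x$, the minimax theorem gives
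$$\min_{y\in P}\|A(x-y)\|_1=\max_{z\in[-1,1]^V}\ \min_{y\in P}\ \langle Az,x-y\rangle\le\max_{w\in W}X_w .$$
Now $|\max(w_u,w_v)-\max(w'_u,w'_v)|\le|w_u-w'_u|+|w_v-w'_v|$. By Lemma 1, the process $(X_w)$ satisfies the hypothesis of Talagrand's inequality with $K^2=32$. Hence
$$\mathbb ED(\Pi)\le C\,\mathbb E\max_{z\in[-1,1]^V}\langle g,Az\rangle=C\,\mathbb E\|Ag\|_1\le C\,s(G),$$
since $(Ag)_v$ is centered with variance $d_v$. ∎

The next step is a form of pipage rounding [2].

**Lemma 3.** *Every $y\in P$ satisfies $F(y)\ge\Phi(G)-N$ and $F^\vee(y)\ge\Phi^\vee(G)-N$.*

*Proof.* Let $\tilde F(y)=F(y)-\|y\|_2^2$. Along a line with direction $e_u-e_v$, this is a polynomial of degree at most two with quadratic coefficient $2A_{uv}-2\le0$. So it is concave on the line.

Among the minimizers of $\tilde F$ on $P$, choose one lying in a face of least dimension. It lies in the relative interior of that face. If the face is not a vertex, it contains an edge of $P$, parallel to some $e_u-e_v$. Moving in this direction or its opposite, we reach a smaller face without increasing $\tilde F$, a contradiction.

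So some $y^\pi$ minimizes $\tilde F$. For every $y\in P$ we get $F(y)\ge\tilde F(y)\ge\tilde F(y^\pi)\ge\Phi(G)-N$. For $F^\vee$ the quadratic coefficient is $A_{uv}-2$, and the argument is the same. ∎

*Proof of Theorem 1.* Let $\pi$ attain $\Phi(G)$. By (1) and Lemma 3, every pairing satisfies
$$\Phi(G)-N-D(\Pi)\le opt(G,\Pi)\le F(x^\pi)\le\Phi(G)+\|A(x^\pi-y^\pi)\|_1 .$$
Both claims about $opt$ follow from Lemma 2 and $N\le s(G)$. The same inequalities hold for $sat$, $F^\vee$ and $\Phi^\vee$, with $\pi$ attaining $\Phi^\vee(G)$. ∎

*Proof of Corollaries 1 and 2.* For every ordering,
$$\sum_vy^\pi_v(1-y^\pi_v)=\frac{N(N-2)}{6(N-1)}. \tag{4}$$
If $G$ is $d$-regular, (2) and (4) give
$$\Phi(G)=\frac m3\cdot\frac{N-2}{N-1}+\frac{Q(G)}{(N-1)^2}=\frac m3+\frac{Q(G)}{N^2}+O\Big(\frac mN\Big).$$
Since $s(G)=2m/\sqrt d$, Corollary 2 follows.

For a general graph, write $\Phi=\Phi(G)$ and sort the degrees as $d_1\ge\dots\ge d_N$. By (2) and (4), $\Phi\ge dN/9$. The $j$-th smallest of the numbers $y^\pi_v(1-y^\pi_v)$ is at least $\lfloor(j-1)/2\rfloor/(2N)$, which is at least $j/(8N)$ when $j\ge3$. So (2) and the rearrangement inequality give
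$$\sum_{j\ge3}j\,d_j\le8N\Phi .$$
Let $J=\lfloor N\sqrt{d/\Delta}\rfloor+2$. The indices $j\le J$ contribute at most $J\sqrt\Delta\le3N\sqrt d\le27\Phi/\sqrt d$ to $s(G)$. By the Cauchy–Schwarz inequality, the others contribute at most
$$\Big(\sum_{J<j\le N}j\,d_j\Big)^{1/2}\Big(\sum_{J<j\le N}\frac1j\Big)^{1/2}\le\sqrt{4N\Phi\ln(\Delta/d)}\le6\,\Phi\sqrt{\frac{\ln(\Delta/d)}d}.$$
This proves the bound on $s(G)$. Convergence in probability follows from Theorem 1 and Markov's inequality. ∎

*Proof of Theorem 2.* Put $q=d+1$, so that $N=kq$. All asymptotics are for fixed $q$ and $k\to\infty$. By (2) and (4),
$$\Phi(G)\ge kq^2/6-kq/6-o(k).$$

Give the $i$-th clique the number $t_i=\sigma_i\tau_i$, where $\tau_i=qi/(2k)$ and the sign $\sigma_i$ may depend on $\Pi$. For a vertex $v$, write $t(v),\sigma(v),\tau(v)$ for the values of its clique. In each pair, put a member with the larger $t$ on the right. If $r_i$ vertices of clique $i$ go to the right, the value of this bisection is
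$$\frac{kq^2}4-\sum_i\Big(r_i-\frac q2\Big)^2\le\frac{kq^2}4+\sum_it_i^2-\sum_it_i(2r_i-q)=\frac{kq^2}4+\sum_i\tau_i^2-\sum_{\{u,v\}\in\Pi}|t(u)-t(v)|.$$
We have
$$|t(u)-t(v)|=\max(\tau(u),\tau(v))-\sigma(u)\sigma(v)\min(\tau(u),\tau(v)).$$
The sum of the maxima over $\Pi$ has mean $kq^2/6+o(k)$, and $\sum_i\tau_i^2=kq^2/12+o(k)$. Therefore $\mathbb E\,opt(G,\Pi)\le kq^2/6-\mathbb EB+o(k)$, where
$$B=-\sum_{\{u,v\}\in\Pi}\sigma(u)\sigma(v)\min(\tau(u),\tau(v)).$$

We choose the signs by a local rule, in the spirit of Shearer's argument for triangle-free graphs [19]. Let $w_{ij}$ be $\min(\tau_i,\tau_j)$ times the number of pairs joining cliques $i$ and $j$. For odd $i$, choose the $\sigma_i$ independently and uniformly. For even $j$, let $\sigma_j$ be opposite to the sign of $\sum_{i\text{ odd}}w_{ij}\sigma_i$, breaking ties by independent fair coins.

The pairs form a multigraph on the set of cliques, with a bounded expected number of loops and triangles. Pairs in these loops and triangles affect the estimates below by $O(1)$. Given $\Pi$, any other pair joining two cliques of the same parity has independent uniform signs at its ends, so its mean contribution to $B$ is zero. By Khintchine's inequality, the pairs joining an even clique $j$ to the odd cliques contribute on average at least
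$$\Big(\frac12\sum_{i\text{ odd}}w_{ij}^2\Big)^{1/2}.$$

For even $j>k/2$, let $n_j\le q$ count the pairs joining $j$ to odd cliques $i>k/2$. Each of them has weight at least $q/4$, so the last expression is at least $q\sqrt{n_j}/(4\sqrt2)\ge n_j\sqrt q/(4\sqrt2)$. There are $k/4+O(1)$ such $j$, and $\mathbb En_j=q/4+o(1)$. Hence $\mathbb EB\ge kq^{3/2}/(64\sqrt2)-o(k)$, and
$$\Phi(G)-\mathbb E\,opt(G,\Pi)\ge N\Big(\frac{\sqrt q}{64\sqrt2}-\frac16-o(1)\Big).$$
Since $s(G)=N\sqrt d$, the theorem follows. ∎

We turn to the algorithm. The next lemma holds for every pairing. It uses the standard relaxation of Min 2SAT [7] and a familiar half-integrality argument (compare [12]).

**Lemma 4.** *Given $G$ and $\Pi$, one can find in polynomial time an admissible bisection cutting at most $sat(G,\Pi)$ edges.*

*Proof.* An edge inside a pair contributes 1 to both $F$ and $F^\vee$ for every admissible bisection, so we may delete such edges. Solve the linear program
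$$\min\sum_{uv\in E}\max(x_u,x_v)\quad\text{subject to}\quad x\in[0,1]^V,\quad x_u+x_v=1\ \text{ for }\{u,v\}\in\Pi .$$
Its value is at most $sat(G,\Pi)$.

For $\theta\in(0,1/2)$ let $\rho_\theta(a)$ be $0$ if $a<\theta$, be $1$ if $a>1-\theta$, and be $1/2$ otherwise. This map is nondecreasing and satisfies $\rho_\theta(1-a)=1-\rho_\theta(a)$. Its mean over a uniform $\theta$ is $a$. Applying it to all coordinates therefore preserves feasibility, and preserves the objective on average. Trying the $O(N)$ essentially different values of $\theta$, we obtain an optimal solution $x\in\{0,\frac12,1\}^V$.

Keep the integral pairs, and orient each remaining pair by an independent fair coin. The edge $uv$ is cut with probability $x_u+x_v-2x_ux_v$. If one of $x_u,x_v$ is $1/2$, this probability is $1/2$. Otherwise it is $|x_u-x_v|$. In both cases it is at most $\max(x_u,x_v)$. The method of conditional expectations makes the choice deterministic. ∎

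For a particular pairing, $sat$ can be much larger than $opt$. Two cliques paired with each other have $opt=0$ and $sat\ge m/2$. The two ordering problems, however, are always close.

**Lemma 5.** $\Phi^\vee(G)\le2\Phi(G)+N$.

*Proof.* Let $y=y^\pi$ attain $\Phi(G)$, and fold it at $1/2$ by putting $a_v=\min(y_v,1-y_v)$. Since $\frac12-a_v=|\frac12-y_v|$, identity (3) gives $F(a)\le F(y)$. From the definitions, $F^\vee(2a)=2F(a)$.

Each number $i/(N-1)$ with $0\le i<N/2$ occurs exactly twice in $a$. Give the two corresponding vertices the positions $2i+1$ and $2i+2$. This defines an ordering $\pi'$ with $\|y^{\pi'}-2a\|_\infty\le1/(N-1)$. By (1),
$$F^\vee(y^{\pi'})\le F^\vee(2a)+\frac{2m}{N-1}\le2\Phi(G)+N.\qquad∎$$

*Proof of Theorem 3.* Run the algorithm of Lemma 4. Omitting the arguments $G$ and $\Pi$, Lemma 5 gives
$$alg\le sat\le2\,opt+2|opt-\Phi|+|sat-\Phi^\vee|+N.$$
Theorem 1 now gives the first claim. If $d/\ln(2\Delta)\to\infty$, then by Corollary 1 we have $s(G)=o(\Phi)$, and $opt/\Phi\to1$ in probability. Markov's inequality gives the second claim. ∎

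The loss in the folding is also the source of hardness. A small set of vertices of high degree is cheapest at the ends of the ordering. If it has a sparse balanced cut, it can use both ends, and this halves its cost.

*Proof of Theorem 4.* Choose $\eta\le1/10$, with $1/\eta$ an integer, such that
$$(2-\varepsilon)(\tfrac12+4\eta)<1-9\eta .$$
Let $(H,\beta)$ be an instance of GAP SEPARATOR($\eta$) with $r\ge2$ vertices and $M$ edges. We may assume that $\beta\le\eta^2M$, since otherwise it cannot be a no-instance.

*The construction.* For a large multiple $\ell$ of $4\beta$, put
$$b=\frac{M\ell}\eta,\qquad n_0=rb,\qquad t=\frac{2\beta}{rM},\qquad N=\frac{n_0}t,\qquad L=\frac{b\,n_0^2}{2N}.$$
Then $t\le\eta$, the number $N$ is an even integer, and $L=tn_0b/2=\ell b\beta/\eta$.

Replace each vertex of $H$ by a clique of order $b$. Replace each edge of $H$ by $\ell$ perfect matchings between the corresponding cliques, all these matchings being edge-disjoint. The resulting graph on $n_0$ vertices is the *core*. Each of its vertices meets at most $\eta b$ matching edges, so its degree lies between $b-1$ and $(1+\eta)b$.

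To obtain $G$, add a disjoint regular graph on $N-n_0$ vertices of degree $d=2\lfloor\eta t^2b/2\rfloor$, for instance a circulant. This graph has at most $\eta L$ edges, and $d$ is the minimum degree of $G$. Once $\eta t^2b\ge4$, we have $N/d\le2r/(\eta t^3)$. This bound is polynomial in the size of $H$ and does not depend on $\ell$. So a polynomially large $\ell$ ensures that $d\ge N^{1-\gamma}$ and that $b$ exceeds any required constant.

*Yes-instances.* Let $T$ be the promised set. Place the cliques of $T$ first, the added vertices next, and the other cliques last.

An edge within the first block contributes at most $y_u+y_v$ to $F(y)$. An edge within the last block contributes at most $(1-y_u)+(1-y_v)$. If such a block has $\alpha n_0$ vertices, its edges therefore contribute at most
$$(1+\eta)\,b\sum_{0\le j<\alpha n_0}\frac j{N-1}\le(1+\eta)\alpha^2L .$$
There are at most $\ell b\beta+\eta L=2\eta L$ other edges, each contributing at most 1. Since $\alpha^2+(1-\alpha)^2\le\frac12+2\eta^2$ for $\alpha=|T|/r$, we get
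$$\Phi(G)\le(\tfrac12+3\eta)L. \tag{5}$$

*No-instances.* We claim that
$$\Phi(G)\ge(1-8\eta)L. \tag{6}$$
It suffices to consider $y=y^\pi$ with $F(y)\le L$. Let $S$ be the set of core vertices with $y_v>1/2$. By (3), each edge leaving $S$ contributes at least $1/2$ to $F(y)$. So there are at most $2L$ such edges.

Let $T$ be the set of cliques with more than half of their vertices in $S$. Let $S'$ be their union, and let $z$ be the size of the symmetric difference of $S$ and $S'$. The set $S$ cuts at least $zb/2$ edges inside cliques, so $z\le4L/b\le2\eta n_0$.

Passing from $S$ to $S'$ removes these edges from the cut and adds at most $\eta bz\le zb/2$ matching edges. So $S'$ also cuts at most $2L$ edges. Hence $T$ cuts at most $2L/(\ell b)=2\beta/\eta<\beta/\eta^2$ edges of $H$, and the promise gives $|T|<\eta r$ or $|T|>(1-\eta)r$.

It follows that at least $p=\lceil(1-3\eta)n_0\rceil$ core vertices have $y_v$ on the same side of $1/2$. Their values $\min(y_v,1-y_v)$ are distinct multiples of $1/(N-1)$ in $[0,1/2]$. By (2), for large $b$,
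$$F(y)\ge(b-1)\sum_{0\le j<p}\frac j{N-1}\Big(1-\frac j{N-1}\Big)\ge(b-1)(1-t)\frac{p(p-1)}{2N}\ge(1-8\eta)L.$$
This proves (6).

*The test.* Draw a random pairing and run the given algorithm. Accept if it returns an admissible bisection of value less than $(1-9\eta)L$. Corollary 1 applies because $d\ge N^{1-\gamma}$. By (5) and the choice of $\eta$, a yes-instance is accepted with probability at least $1/2-o(1)$. By (6), a no-instance is accepted with probability $o(1)$. Independent repetition gives bounded error. ∎

## 5 Open problems

Does $opt(G,\Pi)/\Phi(G)$ tend to 1 under the sole assumption that the minimum degree tends to infinity?

The graphs in Theorem 4 are far from regular. On regular graphs of growing degree, Corollary 2 shows that a random admissible bisection already has expected ratio at most $3/2+o(1)$ for almost all pairings. What is the best ratio for this class?

Can SSEH be removed from Theorem 4? It would suffice to prove that GAP SEPARATOR($\eta$) is NP-hard for every small $\eta$. The recent preprint [22] uses an NP-hardness result for Uniform Sparsest Cut with a balanced cut in the yes case. We have not checked whether that result yields the form needed here.
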